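# On the length of the maximal reduction of discontinuous games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds the iterated elimination of strictly dominated strategies can require in games with finitely many players, compact metric strategy sets and bounded Borel payoffs. If the payoffs are upper semicontinuous in own strategies, dominance by mixed strategies stops after at most $\omega_1$ rounds and leaves an analytic set. This bound is attained on the unit square by upper semicontinuous payoffs with one point of discontinuity. For payoffs of the same kind, dominance by pure strategies can require $\kappa$ rounds, where $\kappa$ is the much larger closure ordinal of the reals. We then consider mixed dominance for the pseudocontinuous payoffs $\varphi\circ v_i$, where the $v_i$ are continuous and $\varphi$ is a fixed strictly increasing function. The worst case is $\omega$ rounds if $\varphi$ is continuous and $\omega_1$ rounds if $\varphi$ is only right-continuous. For every other $\varphi$ it is the same as for arbitrary Borel games, and it exceeds $\omega_1$.

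**Keywords:** strict dominance, iterated elimination, maximal reduction, pseudocontinuity, closure ordinal.

## 1. Introduction

The iterative procedures of Bernheim (1984) and Pearce (1984) finish after one infinite sequence of rounds in compact and continuous games. Dufwenberg and Stegeman (2002) proved that strict dominance gives such games a unique nonempty maximal reduction. In general, transfinitely many rounds may be necessary: see Lipman (1994), Dufwenberg and Stegeman (2002), and Chen, Long and Luo (2007).

Patriche (2013) proposed to retain reductions of length $\omega$ under weaker continuity assumptions. For pure dominance, Theorems 3 and 4 and Corollary 4 of that paper concern transfer upper continuous and upper pseudocontinuous payoffs. For mixed dominance, Theorem 11 concerns payoffs which are upper semicontinuous in each argument, under a side condition on the reductions of the mixed extension. We ask what bound on the number of rounds these continuity assumptions really provide.

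The closest earlier bound is due to Arieli (2010). For bounded continuous payoffs on Polish spaces, the elimination of never-best replies stops by the first uncountable ordinal $\omega_1$, and this is sharp. Zoble (2026) studies procedures based on beliefs by means of Moschovakis's normed induction theorem. He shows that strict dominance agrees with such a procedure for continuous payoffs, and that the agreement can fail for semicontinuous ones. These results therefore do not bound the length of strict dominance in discontinuous games.

We prove the following for games with finitely many players, compact metric strategy sets and bounded Borel payoffs.

* For pure dominance, upper semicontinuity does not shorten the worst case at all, even if there is only one point of discontinuity. The exact bound is the closure ordinal $\kappa$ of the reals (Theorem 1).
* For mixed dominance, upper semicontinuity in own strategies gives the bound $\omega_1$, with no continuity in the opponents' strategies (Theorem 2). One point of discontinuity suffices to attain it (Theorem 3).
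* Upper semicontinuity cannot be replaced by pseudocontinuity. Apply a fixed strictly increasing utility function $\varphi$ to continuous monetary payoffs. The worst case for mixed dominance then takes one of exactly three values. A single failure of right-continuity of $\varphi$ makes two-player games on the unit square as slow as arbitrary Borel games (Theorem 4).

Section 2 fixes the definitions and lists the tools. Section 3 gives the basic construction and applies it to pure dominance. Section 4 deals with mixed dominance and contains the main results. Section 5 concludes.

## 2. Preliminaries

### 2.1. Games, parings, dominance and length

A game $G=(I,(G_i)_{i\in I},(u_i)_{i\in I})$ has a finite set of at least two players and nonempty compact metric strategy sets. Its payoffs are bounded and are Borel in own strategies. We also write $G$ for $\prod_iG_i$. The game is *Borel* if each $u_i$ is Borel on $G$.

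Let $\Delta(G_i)$ be the compact metrizable space of Borel probability measures on $G_i$, and put $V_i(\mu,s)=\int u_i(y,s)\,d\mu(y)$ for $s\in G_{-i}$. A *paring* is a product $H=\prod_iH_i\subseteq G$. For a nonempty paring, we write $\mu\succ_Hx$ if $V_i(\mu,s)>u_i(x,s)$ for all $s\in H_{-i}$.

**Definition 1.** Let $\Phi$ be a monotone operator on the subsets of a set $P$. Its *stages* are $\Phi^0=P$ and $\Phi^{\alpha+1}=\Phi(\Phi^\alpha)$, with intersections at limit ordinals. Its *length* $|\Phi|$ is the least $\alpha$ such that $\Phi^{\alpha+1}=\Phi^\alpha$. That stage is the *outcome* $\Phi^\infty$.

The stages decrease. We shall often use two facts, both immediate by induction:

* if $A\subseteq\Phi(A)$, then $A\subseteq\Phi^\infty$;
* if the sets $E^\alpha\subseteq P$ decrease and $E^{\alpha+1}\subseteq\Phi(E^\alpha)$ for all $\alpha$, then $E^\alpha\subseteq\Phi^\alpha$ for all $\alpha$.

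**Definition 2.** For $A\subseteq G$, let
$$\Phi_G(A)=\{p\in G:\ \forall i\ \forall\mu\in\Delta(G_i)\ \exists q\in A\quad V_i(\mu,q_{-i})\le u_i(p_i,q_{-i})\}.$$
Let $\Pi_G$ be defined in the same way with Dirac measures only. The *mixed length* of $G$ is $|\Phi_G|$ and its *pure length* is $|\Pi_G|$.

These operators remove all dominated strategies in every round. Any other order of elimination retains at least as much at each stage, so our lower bounds apply to every order.

Definition 2 allows dominating strategies from the original game, as in Chen, Long and Luo (2007). Dufwenberg and Stegeman (2002) and Patriche (2013) allow only those which remain. Following Crescenzi (2026), we call this second version *nested*. We shall see that the two versions coincide for own-upper semicontinuous Borel games. They also agree from stage $\omega$ on in all the games which we construct on the unit square.

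**Definition 3.** Let $\Phi$ and $\Psi$ be monotone operators on Polish spaces $P$ and $X$. We say that $\Psi$ *simulates* $\Phi$ if there is a Borel map $j:P\to X$ such that $j(\Phi^\alpha)\subseteq\Psi^\alpha$ for all $\alpha$ and $j^{-1}(\Psi^\infty)=\Phi^\infty$.

Simulation is transitive. It implies $|\Psi|\ge|\Phi|$, because for $\alpha=|\Psi|$ we have $\Phi^\alpha\subseteq j^{-1}(\Psi^\infty)=\Phi^\infty$.

### 2.2. Discontinuous payoffs

A game is *own-upper semicontinuous* if every function $u_i(\cdot,s)$ is upper semicontinuous.

**Definition 4.** Let $\varphi:\mathbb R\to\mathbb R$ be strictly increasing. A *$\varphi$-game* is a game with payoffs $u_i=\varphi\circ v_i$, where each $v_i:G\to\mathbb R$ is continuous. We denote by $\rho(\varphi)$ the supremum of the mixed lengths of $\varphi$-games. We denote by $\beta$ the supremum of the mixed lengths of all Borel games.

In a $\varphi$-game the sets $\{u_i\ge u_i(p)\}$ and $\{u_i\le u_i(p)\}$ are closed. Thus the payoffs are pseudocontinuous in the sense of Morgan and Scalzo (2007).

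In both own-upper semicontinuous games and $\varphi$-games, the upper contour sets in own strategies are closed. Hence both kinds of game are own-transfer upper continuous (Tian and Zhou, 1995) and have the properties $K$ and $\mathcal M$ of Patriche (2013).

### 2.3. Descriptive set theory

Let $\mathbb N=\{1,2,\dots\}$, and let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ carry the metric $|1/m-1/n|$, where $1/\infty=0$. Let $C=\{0,1\}^{\mathbb N}$ be the Cantor group, with Haar measure $dr$. Metrics denoted by $d$ are bounded by $1$. Different summands of a disjoint union are at distance $1$, and $d(y,\emptyset)=1$.

We use the basic properties of analytic and coanalytic sets and the following results, for which see Kechris (1995).

* **(T1)** Countably many Borel subsets of a Polish space can be made open by a finer Polish topology with the same Borel sets (Section 13.A).
* **(T2)** A Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selector (Theorem 18.18).
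* **(T3)** If $h$ is bounded and Borel, then $(\xi,\mu)\mapsto\int h(\xi,y)\,d\mu(y)$ is Borel (Theorem 17.25).
* **(T4)** If $D$ is a coanalytic subset of a Polish space, there is a map $r$ from that space to $\omega_1+1$ such that $D=\{r<\omega_1\}$ and the relation $r(x)<r(y)$ is coanalytic (Section 34.B).

A *positive formula* has variables $x_1,\dots,x_m$ ranging over $C$. It is built with $\wedge,\vee,\exists,\forall$ from statements "$x_j\in A$" and "$(x_1,\dots,x_m)\in E$", where $E$ is Borel. If $x_1$ is the only free variable of a positive formula $\Theta$, then $\Theta$ defines a monotone operator on $C$.

We denote by $\kappa$ the supremum of the lengths of these operators. This is the closure ordinal of the reals, and the supremum is attained (Moschovakis, 1974, Theorem 2B.4 and Section 5D). It exceeds the rank of every projective well-founded relation, so $\kappa>\omega_1$.

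After we code $G$ and the spaces $\Delta(G_i)$ by continuous surjections from $C$, Definition 2 is given by a positive formula whenever $G$ is Borel. Hence
$$|\Pi_G|\le\kappa\quad\text{and}\quad|\Phi_G|\le\beta\le\kappa\qquad\text{for every Borel game }G.\tag{1}$$

## 3. Games with one point of discontinuity

We first describe the operators which our games will reproduce. A *gain function* is an increasing function $\psi:[0,1]\to\mathbb R$ such that $\psi(0)\le0=\psi(0+)$ and $\psi(t)>0$ for $t>0$.

**Definition 5.** A *system* consists of nonempty compact zero-dimensional metric spaces $X$ and $Y$, a closed set $D\subseteq X\times Y$ and a continuous function $k:X\times Y\to[0,1]$. Given a gain function $\psi$, a point $s\in X$ *blocks* $\Lambda\in\Delta(Y)$ if
$$\int\psi(k(s,y))\,d\Lambda(y)\le0 .$$
The operator of the system is
$$\Psi(A)=\{x\in X:\text{ every }\Lambda\text{ carried by }D_x\text{ is blocked by some }s\in A\}.$$
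Its *pure operator* is obtained by allowing only Dirac measures $\Lambda$.

Note that $s$ blocks $\delta_y$ exactly when $k(s,y)=0$. In general, $s$ can block $\Lambda$ only if $k(s,\cdot)$ vanishes on a set of positive $\Lambda$-measure.

We attach a two-player game to a system. Call the given second space $Y_0$, and enlarge it to $Y=Y_0\sqcup\{a_n:n\in\overline{\mathbb N}\}$ by adding a copy of $\overline{\mathbb N}$. Keep $D$ unchanged and put $k=1$ at the new points. This does not change the operators. Write the complement of $D$ in $X\times Y$ as a union of clopen rectangles $U_n\times U_n'$, $n\in\mathbb N$, with each rectangle listed infinitely often. Put
$$G_1=X\sqcup Y,\qquad S=X\cup\{a_n:n\in\overline{\mathbb N}\}\subseteq G_1,\qquad G_2=S\sqcup\{w\}.$$

Choose positive numbers $b_0,b_1,\dots$ tending to $0$, and let $\varepsilon_n=\min(b_0,b_n/n)$. The payoff of player 1 is as follows.

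| | $s\in X$ | $a_n$, $n<\infty$ | $a_\infty$ | $w$ |
|---|---|---|---|---|
| $x\in X$ | $0$ | $0$ if $x\in U_n$, otherwise $-b_n$ | $0$ | $0$ |
| $y\in Y$ | $\psi(k(s,y))$ | $-b_n/2$ if $y\in U_n'$, otherwise $\varepsilon_n$ | $0$ | $b_0$ |

The payoff of player 2 may be any bounded Borel function with the following two properties.

* **(P1)** Each $z\in S\setminus\{a_\infty\}$ is a best reply to $z$, and $w$ is a best reply to each point of $Y_0$.
* **(P2)** The strategy $w$ is strictly better than $s\in X$ against every $z\ne s$. It is strictly better than $a_\infty$ against every $z\in G_1$.

In formulas for this game, the strategy of player 1 is always written first.

We call an elimination process *anchored* if its outcome is nonempty and every strategy, when removed, is dominated by a measure carried by a compact set of strategies which are never removed. In the pure case, this measure must be a Dirac measure.

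**Lemma 1.** *For this game, $\Phi_G$ simulates $\Psi$ and $\Pi_G$ simulates the pure operator of the system. Both processes are anchored.*

*Proof.* In the paring $Y\times(\{a_n:n<\infty\}\cup\{w\})$, every strategy is a best reply to a strategy of the same paring. So this paring survives all rounds. The first round removes only the strategy $a_\infty$ of player 2. This follows from (P1), (P2) and the fact that all strategies of player 1 tie against $a_\infty$.

Let $H$ be a stage of index at least $1$, and let $A_i=X\cap H_i$. By (P1) and (P2), a strategy $s\in X$ of player 2 is undominated on $H$ if $s\in A_1$, and is dominated by $w$ otherwise. We claim that a strategy $x\in X$ of player 1 is dominated on $H$ exactly when $x\notin\Psi(A_2)$.

Suppose that $\Lambda$ is carried by $D_x$ and is not blocked by any point of $A_2$. Then $\Lambda$ is strictly better than $x$ against $A_2$ and against $w$. If $x\in U_n$, then $\Lambda(U_n')=0$, so against $a_n$ it earns $\varepsilon_n>0$. If $x\notin U_n$, it earns at least $-b_n/2>-b_n$. Thus $\Lambda\succ_Hx$.

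Conversely, suppose $\mu\succ_Hx$. Whenever $x\in U_n$, we have
$$0<V_1(\mu,a_n)\le\varepsilon_n-\mu(U_n')\,b_n/2,$$
so $\mu(U_n')<2/n$. Each rectangle recurs infinitely often, hence $\mu(U_n')=0$. It follows that $\mu(Y\setminus D_x)=0$. The column $w$ gives $\mu(Y)>0$. Since all strategies in $X$ earn $0$ against $A_2$, the conditional measure $\mu(\cdot\mid Y)$ is not blocked by any point of $A_2$. This proves the claim.

For $\alpha\ge1$ we therefore have $A_1^{\alpha+1}=\Psi(A_2^\alpha)$ and $A_2^{\alpha+1}=A_1^\alpha$. By induction, $\Psi^\alpha\subseteq A_1^\alpha\cap A_2^\alpha$ for all $\alpha$. At the outcome, $A_1=A_2=\Psi(A_1)$, so $A_1=\Psi^\infty$. Take $j(x)=(x,w)$.

The dominating measures used above are carried by $Y$ or by $\{w\}$, so the process is anchored. The same proof works with Dirac measures. $\square$

The next lemma transfers such games to the unit square.

**Lemma 2.** *Let $G$ be a two-player game with zero-dimensional strategy sets and payoffs $\varphi\circ v_i+\chi_i$. Here $\varphi$ is strictly increasing, $v_i$ is continuous, and $\chi_i$ is either zero or the indicator of one profile. Then $G$ extends to a game $\hat G$ on $[0,1]^2$ of the same form, with the same $\varphi$ and $\chi_i$, such that*
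$$\Phi_{\hat G}^{1+\alpha}\subseteq\Phi_G^\alpha\subseteq\Phi_{\hat G}^\alpha\quad\text{for all }\alpha .$$
*In particular, $\Phi_{\hat G}$ simulates $\Phi_G$. If the process in $G$ is anchored, the same inclusions hold for the nested stages of $\hat G$. All this also holds for pure dominance.*

*Proof.* Embed each $G_i$ in $[0,1]$ and extend $v_i$ continuously to the square. Let $\eta$ be a continuous modulus of continuity for both extensions. Subtract $\eta(t_i)+t_i$ from the extension of $v_i$, where $t_i$ is the distance from the strategy of player $i$ to $G_i$.

Every new strategy is now strictly worse, against every opposing strategy, than the leftmost nearest point of $G_i$. Moving mass to these points preserves domination. Hence $\Phi_{\hat G}(\hat G)\subseteq G$, and $\Phi_{\hat G}(A)=\Phi_G(A)$ for $A\subseteq G$. The inclusions follow by monotonicity.

Let $L^\alpha$ be the nested stages of $\hat G$. They contain the stages $\Phi_{\hat G}^\alpha$, and hence $\Phi_G^\alpha$. Also $L^1\subseteq G$. Suppose $L^{1+\alpha}\subseteq\Phi_G^\alpha$. A strategy removed from $\Phi_G^\alpha$ is dominated by a measure carried by the outcome of $G$, and this measure is still available in $L^{1+\alpha}$. So $L^{1+\alpha+1}\subseteq\Phi_G^{\alpha+1}$. Limit stages are immediate. $\square$

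**Definition 6.** A *one-point game* is a two-player game on $[0,1]^2$ in which $u_1$ is continuous and $u_2$ is the sum of a continuous function and the indicator of one profile.

The payoffs of a one-point game are jointly upper semicontinuous.

**Corollary 1.** *Given a system and the gain function $\psi(t)=t$, there is a one-point game $G$ such that $\Phi_G$ simulates $\Psi$ and $\Pi_G$ simulates the pure operator. Both outcomes of $G$ are nonempty.*

*Proof.* The function $u_1$ in the table is continuous, since the columns $a_n$ tend uniformly to $0$. Put $u_2(z,z')=-d(z,z')$ for $z'\in S$. Let $u_2(z,w)$ be $1$ if $z=a_\infty$ and $0$ otherwise. Then (P1) and (P2) hold, and Lemmas 1 and 2 apply. $\square$

An *alternating graph* is a compact zero-dimensional metric space $X$, together with a clopen partition $X=X_\exists\cup X_\forall$ and a closed relation $R\subseteq X\times X$. We require a point $\top\in X_\forall$ without successors. The operator of the graph is
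$$\Gamma(A)=\{x\in X_\exists:R_x\cap A\ne\emptyset\}\cup\{x\in X_\forall:R_x\subseteq A\}.$$
The next proof uses the usual evaluation game of a formula.

**Lemma 3.** *The operator of any positive formula $\Theta$ is simulated by the operator of an alternating graph.*

*Proof.* We may assume that each Borel set occurring in $\Theta$ is open or closed. Indeed, a Borel subset of $C^m$ is the projection of a set $\bigcap_nO_n\subseteq C^{m+1}$ with all $O_n$ open. If the $Q_n$ are disjoint nonempty clopen subsets of $C$, then
$$x\in\bigcap_nO_n\iff\forall z\,\Big[z\notin\bigcup_nQ_n\ \vee\ (x,z)\in\bigcup_n(O_n\times Q_n)\Big].$$

Let $m$ now be the number of variables. The points of the graph are $\top$, $\bot$ and the pairs $(\theta,a)$, where $a\in C^m$ and $\theta$ is either a subformula of $\Theta$ or the formula "$x_1\in A$". Write $\bar p=(p,\dots,p)$. The successors of $(\theta,a)$ are as follows.

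* A conjunction or disjunction leads to its two parts, with the same $a$.
* A formula $\exists x_j\theta'$ or $\forall x_j\theta'$ leads to all $(\theta',a')$ with $a'$ equal to $a$ outside coordinate $j$.
* The formula "$x_j\in A$" leads to $(\Theta,\overline{a_j})$.
* A closed condition leads to $\top$ if it is true, and an open condition leads to $\bot$ if it is false. Otherwise they have no successor.

The points $\top$ and $\bot$ have no successors. The set $X_\forall$ consists of $\top$, the conjunctions, the universal quantifications and the open conditions. The relation $R$ is closed.

Let $E^\alpha$ consist of $\top$ and the pairs $(\theta,a)$ which are true when $A=\Theta^\alpha$. These sets decrease, and $E^{\alpha+1}\subseteq\Gamma(E^\alpha)$. Hence the map $j(p)=(\text{“}x_1\in A\text{”},\bar p)$ sends $\Theta^\alpha$ into $\Gamma^\alpha$.

Conversely, let $A^*=\{p:(\Theta,\bar p)\in\Gamma^\infty\}$. By induction on $\theta$, every $(\theta,a)\in\Gamma^\infty$ is true when $A=A^*$. Thus $A^*\subseteq\Theta(A^*)$, and $j^{-1}(\Gamma^\infty)\subseteq A^*\subseteq\Theta^\infty$. $\square$

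**Theorem 1.** *There is a one-point game with nonempty pure outcome and pure length exactly $\kappa$. No Borel game has greater pure length.*

*Proof.* Take a positive formula of length $\kappa$ and the graph given by Lemma 3. Let $Y=X\times\{0,1\}$. Put $D_x=\{(x,0)\}$ for $x\in X_\exists$ and $D_x=R_x\times\{1\}$ for $x\in X_\forall$. Define
$$k(s,(x,0))=d((x,s),R),\qquad k(s,(x,1))=d(s,x).$$
The pure operator of this system is $\Gamma$. Apply Corollary 1 and (1). $\square$

**Remark 1.** This game satisfies the hypotheses of Theorems 3(b) and 4(b) of Patriche (2013), but it has no maximal reduction in the sense used there. Suppose that $M$ were a maximal nested reduction reached in at most $\omega$ steps. Then $\Pi_G^\omega\subseteq M$. By the Lemma of Dufwenberg and Stegeman (2002), a strategy dominated on $M$ by a member of $G_i$ is dominated by a member of $M_i$. Maximality gives $M\subseteq\Pi_G(M)$, and so $|\Pi_G|\le\omega$, a contradiction.

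## 4. The mixed strategies case

### 4.1. A lemma of Dufwenberg–Stegeman type

We first check that the choice between the two versions of the procedure is harmless under upper semicontinuity. For pure dominance, see Crescenzi (2026, Corollary 1 and Proposition 1). For mixed dominance in continuous games, see Echenique and Friedenberg (2026).

**Lemma 4.** *Let $G$ be an own-upper semicontinuous Borel game and $H$ a nonempty paring. Let $E$ be the set of strategies of player $i$ which are dominated on $H$ by some measure. Then each $x\in E$ is dominated on $H$ by a measure carried by a Borel set disjoint from $E$.*

*Proof.* The functions $V_i(\cdot,s)$ are upper semicontinuous on $\Delta(G_i)$. Fix $\mu\succ_Hx$ and $s^*\in H_{-i}$. Let $\mu^*$ maximize $V_i(\cdot,s^*)$ on the compact set of measures which are at least as good as $\mu$ against all of $H_{-i}$. It is enough to show that $E$ has outer $\mu^*$-measure zero.

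Suppose not. Then, for some $\varepsilon>0$, the strategies which have a dominating measure gaining at least $\varepsilon$ against $s^*$ form a set of outer measure $\delta>0$. Let $F\subseteq H_{-i}$ be finite. Consider the pairs $(y,\nu)$ such that
$$V_i(\nu,s)\ge u_i(y,s)\ \text{ for }s\in F,\qquad V_i(\nu,s^*)\ge u_i(y,s^*)+\varepsilon .$$
They form a Borel set with compact sections. By (T2), it has a Borel selector on a Borel set of $\mu^*$-measure at least $\delta$. Replace each $y$ in that set by the selected measure. This turns $\mu^*$ into a measure which is at least as good against $F$ and better by at least $\varepsilon\delta$ against $s^*$.

By compactness, one measure has these properties for all $F$. This contradicts the choice of $\mu^*$. $\square$

Every strategy removed before a nonempty stage $H$ is dominated on $H$. By Lemma 4 and induction, the nested stages of such a game are exactly the stages $\Phi_G^\alpha$.

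### 4.2. Upper semicontinuous games

Countably many weak improvements can be averaged into one, which is strict wherever any of them is strict. This is why mixed dominance has a shorter worst case than pure dominance. The following lemma combines this observation with the Baire category argument used for covering analytic sets by closed sets (see Solecki, 1994).

**Lemma 5.** *Let $W,P$ be Polish spaces, $X$ a nonempty compact metric space and $\pi:W\to P$ a Borel map. Let $h:W\times X\to\mathbb R$ be bounded, Borel and upper semicontinuous in its second variable. Put $h_\mu(\xi)=\int h(\xi,y)\,d\mu(y)$ and $W_p=\pi^{-1}(p)$. Then the set*
$$N=\{p\in P:\text{ no }\mu\in\Delta(X)\text{ has }h_\mu>0\text{ everywhere on }W_p\}$$
*is analytic.*

*Proof.* Let $\mathcal G$ be a countable uniformly dense set of continuous real functions on $X$. For $g\in\mathcal G$, let
$$O_g=\{\xi:h(\xi,y)<g(y)\text{ for all }y\}.$$
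Its complement is Borel by (T2). Using (T1), refine the topology of $W$ so that all $O_g$ are open and $\pi$ is continuous.

A bounded upper semicontinuous function on $X$ is a decreasing limit of continuous functions. Therefore
$$\{h_\mu<t\}=\bigcup\Big\{O_g:\ g\in\mathcal G,\ \int g\,d\mu<t\Big\},$$
and every $h_\mu$ is now upper semicontinuous on $W$.

Fix a countable base $(U_j)$ of $W$. We claim that $p\in N$ if and only if there are sequences $(\xi_n)$ and $(\zeta_n)$ in $W_p$ with the following property.

> $(*)$ If $U_j$ contains some $\zeta_n$ and $m\in\mathbb N$, then no $\mu$ satisfies both $h_\mu(\xi_n)\ge0$ for all $n$ and $h_\mu(\zeta_n)\ge1/m$ for all $\zeta_n\in U_j$.

For fixed sequences and fixed $j,m$, the measures satisfying these inequalities form a compact set. By (T2) and (T3), property $(*)$ is Borel in the two sequences. So the claim proves the lemma.

Suppose that $(*)$ holds and that $h_\mu>0$ on $W_p$. The closure $F\subseteq W_p$ of $\{\zeta_n\}$ is covered by the closed sets $\{h_\mu\ge1/m\}$. By Baire's theorem, one of them contains a nonempty set $F\cap U_j$. This $U_j$ contains some $\zeta_n$, which contradicts $(*)$.

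Conversely, let $p\in N$, so that $W_p\ne\emptyset$. Call $U_j$ *good* if some measure $\mu$ has $h_\mu\ge0$ on $W_p$ and $h_\mu>0$ on $U_j\cap W_p$. Let $O$ be the union of the good sets. If there are good sets, average their witnesses with positive weights. This gives $\mu_0$ with $h_{\mu_0}\ge0$ on $W_p$ and $h_{\mu_0}>0$ on $O\cap W_p$. Since $p\in N$, the closed set $F=W_p\setminus O$ is nonempty.

Choose $(\xi_n)$ dense in $W_p$ and $(\zeta_n)$ dense in $F$. Suppose that $(*)$ fails for some $j,m,\mu$. By upper semicontinuity, $h_\mu\ge0$ on $W_p$ and $h_\mu\ge1/m$ on $U_j\cap F$. Then $U_j$ is good, as witnessed by $(\mu+\mu_0)/2$, or by $\mu$ itself if $O=\emptyset$. This is impossible, because $U_j$ meets $F$. $\square$

**Theorem 2.** *Every own-upper semicontinuous Borel game has mixed length at most $\omega_1$. Its mixed outcome is a (possibly empty) analytic set.*

*Proof.* Write $\Phi=\Phi_G$. We first show that, for a Polish space $Q$,
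$$A\subseteq Q\times G\text{ analytic}\ \Longrightarrow\ \{(t,p):p\in\Phi(A_t)\}\text{ analytic}.\tag{2}$$
Write $A$ as the image of a Polish space $W_0$ under a continuous map $(\tau,\sigma)$. For each player $i$, apply Lemma 5 with $W=W_0\times G_i$, $X=G_i$, $\pi(\xi,x)=(\tau(\xi),x)$ and
$$h((\xi,x),y)=u_i(y,\sigma(\xi)_{-i})-u_i(x,\sigma(\xi)_{-i}).$$
Intersecting the resulting conditions over $i$ gives (2).

The rest is Moschovakis's normed induction argument (Moschovakis, 2009, 7C.8; see also Zoble, 2026). We include it because we need the bound on the length.

Let $U\subseteq C\times(C\times G)$ be a coanalytic set which is universal for the coanalytic subsets of $C\times G$. Put $D=\{(c,p):(c,c,p)\in U\}$, and take $r$ for $D$ as in (T4). By (2), the set
$$\{(c,p):\ p\notin\Phi(\{q:r(c,q)\ge r(c,p)\})\}$$
is coanalytic, so it equals $U_a$ for some $a\in C$. Writing $r(p)$ for $r(a,p)$, we obtain
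$$r(p)<\omega_1\iff p\notin\Phi(\{q:r(q)\ge r(p)\}).\tag{3}$$

The set $M=\{p:r(p)=\omega_1\}$ is analytic. By (3), $M\subseteq\Phi(M)$, so $M\subseteq\Phi^\infty$.

On the other hand, $\Phi^\alpha\subseteq\{r\ge\alpha\}$ for all $\alpha\le\omega_1$. Indeed, if this holds for some $\alpha<\omega_1$, then (3) excludes from $\Phi^{\alpha+1}$ every $p$ with $r(p)=\alpha$. Limit stages are immediate. Thus $\Phi^{\omega_1}\subseteq M\subseteq\Phi^\infty$. $\square$

**Example 1.** Let $\mathcal T$ be the compact space of trees on $\mathbb N$, including the empty tree. For $T\in\mathcal T$ and $n\in\mathbb N$, let $T_n=\{\sigma:n^\frown\sigma\in T\}$. Put $X=\mathcal T\times\overline{\mathbb N}$. Define a closed relation $R$ and a closed set $F$ by
$$(T,n)\,R\,(T',m)\iff n=\infty\text{ or }T'=T_n,\qquad F=\{(T,n):n=\infty\text{ or }T=\emptyset\}.$$
Let $Y=X\sqcup\{*\}$. Put $D_x=\{x,*\}$ for $x\in F$ and $D_x=\{x\}$ otherwise. Let $k(s,x)=d((x,s),R)$ and $k(s,*)=1$. For any gain function,
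$$\Psi(A)=\{x\notin F:R_x\cap A\ne\emptyset\}.$$

A point is in the outcome exactly when it begins an infinite $R$-path avoiding $F$. So the outcome consists of the pairs $(T,n)$ such that $n<\infty$ and $T_n$ has an infinite branch. This set is not Borel.

Suppose that $n<\infty$ and that $T_n$ is a nonempty well-founded tree whose root has rank at least $\alpha$. Then $(T,n)\in\Psi^\alpha$, by induction on $\alpha$: at a successor step, pass to $(T_n,m)$ for a child $m$ of sufficiently large rank. All countable ranks occur, so $|\Psi|\ge\omega_1$.

Example 1, Corollary 1 and Theorem 2 give the matching lower bound.

**Theorem 3.** *There is a one-point game whose mixed length is exactly $\omega_1$ and whose mixed outcome is nonempty and not Borel.*

**Example 2.** The Borel assumption in Theorem 2 cannot be dropped, even for payoffs which are upper semicontinuous in each argument. Let $T$ be a well-founded tree on $C$. Give each of two players the one-point compactification of $\bigsqcup_{n\ge0}C^n$, together with an isolated strategy $w$ which always earns $1$. Any other strategy $x$ earns $1$ if $x\in T$ and the opponent plays a one-term extension of $x$. It earns $0$ otherwise.

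All sections of these payoffs are indicators of closed sets. A strategy $x\neq w$ survives a round exactly when $x\in T$ and one of its one-term extensions remains. The root is therefore removed, but not before the stage given by its rank. This rank can be any ordinal below $(2^{\aleph_0})^+$.

### 4.3. Pseudocontinuous games

Let $\varphi$ be strictly increasing and discontinuous. Choose a continuity point $e$ of $\varphi$. Subtracting a constant does not affect dominance, so we assume $\varphi(e)=0$. Then $0$ belongs to the open interval $J=(\inf\varphi,\sup\varphi)$.

The range of $\varphi$ may be nowhere dense, so we produce the payoffs which we need by lotteries. Let $Q$ be a compact metric space. Call $f:Q\to\mathbb R$ a *lottery payoff* if $f(t)=\int_C\varphi(g(t,r))\,dr$ for some continuous $g:Q\times C\to\mathbb R$.

**Lemma 6.** *Every continuous function $Q\to J$ is a lottery payoff. If $k,f_0:Q\to\mathbb R$ are continuous, then $\lambda(\varphi\circ k-f_0)$ is a lottery payoff for all sufficiently small $\lambda>0$.*

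*Proof.* It suffices to treat $(1-\lambda)h+\lambda\,\varphi\circ k$, where $0\le\lambda<1$ and $h:Q\to J$ is continuous. The two assertions follow by taking $\lambda=0$ and $h=-\lambda f_0/(1-\lambda)$, respectively.

Choose $L<M$ with $k(Q)\subseteq[L,M]$ and $h(Q)\subseteq(\varphi(L),\varphi(M))$. Let $\bar\varphi$ be the mean of $\varphi$ on $[L,M]$. For small $\delta>0$, the equation
$$h(t)=\delta\bar\varphi+m(t)\varphi(M)+(1-\delta-m(t))\varphi(L)$$
defines a continuous function $m:Q\to[0,1-\delta]$.

For each $t$, consider the following path on the time interval $[0,1]$. It waits at $L$ for time $(1-\lambda)(1-\delta-m(t))$. It then travels to $M$ at constant speed, with total travel time $(1-\lambda)\delta$ and an additional stop of duration $\lambda$ at $k(t)$. It stays at $M$ for the remaining time.

The position is jointly continuous in $t$ and time, and the integral of $\varphi$ along the path has the required value. Compose with the binary expansion map $C\to[0,1]$, which is continuous and sends Haar measure to Lebesgue measure. $\square$

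**Lemma 7.** *For every system, there are a gain function $\psi$ and a $\varphi$-game on $[0,1]^2$, with nonempty mixed outcome, whose mixed elimination simulates $\Psi$. If $\varphi$ is not right-continuous, one can have $\psi(0)<0$.*

*Proof.* We use the game of Section 3, with $b_0=\varphi(e+1)$ and $b_n=-\varphi(e-1/n)$. Translating the argument of $\varphi$, we may place the relevant discontinuity at $0$.

*Case 1: $\varphi$ is right-continuous and $\varphi(0-)<\varphi(0)$.* Let $\psi(t)=\varphi(e+t)$, and put
$$u_2(z,z')=\varphi(e-d(z,z'))\ \ (z'\in S),\qquad u_2(z,w)=\lambda(\varphi(0)-\varphi(0-))\,\mathbf 1_{z=a_\infty}.$$
Properties (P1) and (P2) hold for every $\lambda>0$. We have $u_2(a_n,w)=\lambda(\varphi(-1/n)-f_0(n))$ for all $n\in\overline{\mathbb N}$, where $f_0(n)=\varphi(-1/n)$ for finite $n$ and $f_0(\infty)=\varphi(0-)$. The function $f_0$ is continuous, so this is a lottery payoff for small $\lambda$.

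*Case 2: $\varphi(0)<\varphi(0+)$.* Let $\psi(t)=\lambda(\varphi(t)-\varphi(0+))$, with $\lambda>0$ so small that $\psi\circ k$ is a lottery payoff. This is a gain function with $\psi(0)<0$. For $z\in X\cup Y_0$, define $u_2(z,\cdot)$ as in Case 1. For $n\in\overline{\mathbb N}$, put
$$u_2(a_n,z')=\varphi(1/n-d(a_n,z'))\ \ (z'\in S),\qquad u_2(a_n,w)=\varphi(0+)\in J.$$
For finite $n$, the reply $a_n$ earns the maximal payoff $\varphi(1/n)$ against $a_n$. The replies in $X\cup\{a_\infty\}$ earn at most $\varphi(0)$ against every $a_n$. So (P1) and (P2) hold.

In both cases, $u_1$ is continuous with values in $J$ on $Y\times\{a_n:n\in\overline{\mathbb N}\}$. We apply Lemma 6 on that block and on the blocks indicated above. On the remaining clopen blocks, the payoffs are already compositions of $\varphi$ with continuous functions. We obtain continuous functions $g_i$ such that
$$u_i(z,z')=\int_C\varphi(g_i(z,z',r))\,dr .$$
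Moreover, $g_1$ does not depend on $r$ when $z\in X$ or $z'=w$, and $g_2$ does not depend on $r$ when $z'\in S$ or $z\in Y_0$.

Let $G'$ be the $\varphi$-game with strategy sets $G_i\times C$ and
$$v_i((z,r),(z',r'))=g_i(z,z',r+r').$$
We claim that each of its stages is obtained from the corresponding stage $H$ of $G$ by replacing $H_i$ with $H_i\times C$. Assume this for one stage.

The strategies in $Y\times C$ are best replies to those in $\{w\}\times C$, which in turn are best replies to those in $Y_0\times C$. So they remain. The payoff of any other strategy $(z,r)$ does not depend on either coordinate in $C$. If $\mu$ dominates $z$ on $H$, then $\mu\otimes dr$ dominates $(z,r)$. Conversely, suppose that $\mu'$ dominates $(z,r)$. Integrating over the opponent's coordinate in $C$ shows that the marginal of $\mu'$ dominates $z$ on $H$.

The claim follows by induction. By Lemma 1, the process in $G'$ is anchored and simulates $\Psi$. Now apply Lemma 2. $\square$

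A negative value of $\psi(0)$ allows a point to block measures which give only a small weight to a compact set. We show that this suffices to express arbitrary Borel games. Let $P,Z$ be nonempty Polish spaces, and let $B\subseteq P\times P\times Z$ be coanalytic. Define
$$\Omega_B(A)=\{p\in P:\ \forall\Lambda\in\Delta(Z)\ \exists q\in A\quad\Lambda(B_{p,q})>0\}.$$

**Lemma 8.** *For each such $B$, there is a system whose operator simulates $\Omega_B$ for every gain function with $\psi(0)<0$.*

*Proof.* Every nonempty Polish space is the image of $C$ under a Borel map with a Borel right inverse. Pulling $B$ back along such maps replaces the stages by their preimages. So we may assume $P=Z=C$.

Let $c\mapsto f_c$ be a continuous map of $C$ onto the compact space of $1$-Lipschitz functions $C\to[0,1]$. Call $\tau=(p,q,c)\in C^3$ *legal* if $f_c^{-1}(0)\subseteq B_{p,q}$. The illegal triples form an analytic set, which is the projection of a $G_\delta$ subset of $C^3\times C$. Hence there are closed sets $F_1\subseteq F_2\subseteq\dots\subseteq C^4$ such that
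$$\tau\text{ is legal}\iff\{\tau\}\times C\subseteq\bigcup_nF_n .$$

Put
$$X=C\sqcup C^3\sqcup\overline{\mathbb N},\qquad Y=C\sqcup C^2\sqcup C^4\sqcup\overline{\mathbb N}\sqcup\{*\}.$$
For $p\in C$, $\tau=(p,q,c)$ and $n<\infty$, let
$$D_p=\{p\}\times C,\qquad D_\tau=\{q\}\cup(\{\tau\}\times C),\qquad D_n=\{n\},\qquad D_\infty=\{\infty,*\}.$$
Let $k=1$, except in the following cases:
$$\begin{aligned}
&k(q,q')=d(q,q') &&(q,q'\in C),\\
&k((p,q,c),(p',z))=\max\{d(p,p'),f_c(z)\} &&((p',z)\in C^2),\\
&k(n,q')=1/n,\quad k(n,y)=d(y,F_n)/n &&(n\in\overline{\mathbb N},\ q'\in C,\ y\in C^4),\\
&k(n,m)=|1/n-1/m| &&(n,m\in\overline{\mathbb N}).
\end{aligned}$$
In the third line, both values are $0$ for $n=\infty$. The set $D$ is closed and $k$ is continuous.

Let $E^\alpha\subseteq X$ consist of $\Omega_B^\alpha$, the legal triples $(p,q,c)$ with $q\in\Omega_B^\alpha$, and all finite $n$. We check that $E^{\alpha+1}\subseteq\Psi(E^\alpha)$.

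* A finite $n$ blocks the only measure on $D_n$.
* Let $\tau=(p,q,c)\in E^{\alpha+1}$, and let $\Lambda$ be carried by $D_\tau$. If $\Lambda=\delta_q$, it is blocked by $q$. Otherwise legality gives $\Lambda(F_n)\ge\gamma$ for some $\gamma>0$ and all large $n$. Then $\int\psi(k(n,y))\,d\Lambda(y)\le\gamma\psi(0)+\psi(1/n)$, which is negative for large $n$.
* Let $p\in\Omega_B^{\alpha+1}$, and identify a measure on $D_p$ with $\Lambda\in\Delta(C)$. There are $q\in\Omega_B^\alpha$ and a compact set $K\subseteq B_{p,q}$ with $\Lambda(K)>0$. Choose $n$ with $\Lambda(K)\psi(0)+\psi(1/n)<0$, and choose $c$ with $f_c=d(\cdot,K)/n$. Then $(p,q,c)\in E^\alpha$ blocks $\Lambda$.

Thus $\Omega_B^\alpha\subseteq\Psi^\alpha$ for all $\alpha$.

Now let $A=\Psi^\infty$. Nothing blocks $\delta_*$, so $\infty\notin A$. Let $\tau=(p,q,c)\in A$. Since $\delta_q$ is blocked by a point of $A$, we have $q\in A$. Since every $\delta_{(\tau,z)}$ is blocked by a point of $A$, the triple $\tau$ is legal.

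Finally, let $p\in A\cap C$ and $\Lambda\in\Delta(C)$. A point of $A$ which blocks $\delta_p\otimes\Lambda$ must be a triple $(p,q,c)$ with $\Lambda(f_c^{-1}(0))>0$. Then $q\in A$ and $\Lambda(B_{p,q})>0$. Hence $A\cap C\subseteq\Omega_B(A\cap C)$, and so $A\cap C=\Omega_B^\infty$. $\square$

The last lemma is needed only for part (d) of the main theorem.

**Lemma 9.** *Assume the axiom of constructibility $V=L$. Then the operator $\Gamma$ of every alternating graph is simulated by some $\Omega_B$ with $B$ coanalytic.*

*Proof.* Let $Z=\mathbb N^{\mathbb N}$, and let $h:Z\to X$ be a continuous surjection onto the space of the graph. Under $V=L$ there is a well-ordering $\lhd$ of $Z$, of type $\omega_1$, for which the relation "the sequence $g=(g_n)$ enumerates $\{f':f'\unlhd f\}$" is $\Sigma^1_2$ (Jech, 2003, Chapter 25). Thus this relation is the projection of a coanalytic set $E$ of triples $(f,g,c)\in Z\times Z^{\mathbb N}\times Z$.

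Let $P=X\sqcup(X\times Z\times Z^{\mathbb N}\times Z)$. Define the coanalytic set $B$ by the following sections, all others being empty.

* If $x\in X_\exists$ and $s\in R_x$, then $B_{x,s}=Z$.
* If $x\in X_\forall$ and $q=(x,f,g,c)$ with $(f,g,c)\in E$, then $B_{x,q}=\{z:z\le f\text{ pointwise}\}$.
* If $p=(x,f,g,c)$ and $q\in P$, then $B_{p,q}=\{z:h(g_{z(1)})=q\text{ or }h(g_{z(1)})\notin R_x\}$.

Let $A\subseteq P$ be nonempty. A point $x\in X_\exists$ is in $\Omega_B(A)$ exactly when $R_x$ meets $A$. A point $(x,f,g,c)$ is in $\Omega_B(A)$ exactly when every $h(g_n)$ which lies in $R_x$ belongs to $A$.

Let $E^\alpha$ consist of $\Gamma^\alpha$ and all $(x,f,g,c)$ with $x\in X_\forall\cap\Gamma^\alpha$. It contains $\top$. Every probability measure on $Z$ charges some set $\{z:z\le f\}$. Together with the preceding paragraph, this gives $E^{\alpha+1}\subseteq\Omega_B(E^\alpha)$. So $\Gamma^\alpha\subseteq\Omega_B^\alpha$.

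Conversely, let $A=\Omega_B^\infty$, $x\in A\cap X_\forall$ and $s=h(f^*)\in R_x$. By diagonalization, choose $z$ which is not pointwise below any of the countably many $f\lhd f^*$. Applying the definition of $\Omega_B$ to $\delta_z$, we obtain $(x,f,g,c)\in A$ with $(f,g,c)\in E$ and $z\le f$. Then $f^*\unlhd f$, so $f^*=g_n$ for some $n$, and therefore $s\in A$. Thus $A\cap X\subseteq\Gamma(A\cap X)$, which gives $A\cap X=\Gamma^\infty$. $\square$

### 4.4. The three possible lengths

We can now state the main result.

**Theorem 4.** *Let $\varphi:\mathbb R\to\mathbb R$ be strictly increasing.*

*(a) If $\varphi$ is continuous, then $\rho(\varphi)=\omega$, and all mixed outcomes of $\varphi$-games are compact.*

*(b) If $\varphi$ is right-continuous but not continuous, then $\rho(\varphi)=\omega_1$. All mixed outcomes of $\varphi$-games are analytic, and some are not Borel.*

*(c) If $\varphi$ is not right-continuous, then the mixed elimination of every Borel game is simulated by that of a $\varphi$-game. Hence $\rho(\varphi)=\beta$. Moreover, $\omega_1<\beta\le\kappa$, and some mixed outcomes of $\varphi$-games are not analytic.*

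*(d) If $V=L$, then $\beta=\kappa$, and for every $\varphi$ as in (c) some $\varphi$-game has mixed length $\kappa$.*

*In every case, two-player games on $[0,1]^2$ with nonempty outcomes suffice for the lower bounds and the examples.*

*Proof.* (a) This case is classical. For continuous payoffs, $\Phi_G$ maps compact sets to compact sets. Let $p\in\Phi_G^\omega$ and $\mu\in\Delta(G_i)$. The sets
$$\{q\in\Phi_G^n:V_i(\mu,q_{-i})\le u_i(p_i,q_{-i})\}$$
are nonempty, compact and decreasing, so they have a common point. Hence $p\in\Phi_G^{\omega+1}$.

For the lower bound, take $v_i=-|x_i-x_{-i}/2|$ on $[0,1]^2$. The $n$-th stage is $[0,2^{-n}]^2$.

(b) An increasing right-continuous function is upper semicontinuous. So Theorem 2 applies to every $\varphi$-game. Lemma 7, applied to Example 1, gives a game of length $\omega_1$ whose outcome is not Borel.

(c) By Lemmas 7 and 8, every operator $\Omega_B$ with $B$ coanalytic is simulated by a $\varphi$-game on the square. We make three choices of $B$.

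First, let $G$ be a Borel game. Take $P=G$ and $Z=\bigsqcup_i\Delta(G_i)$. For $\mu\in\Delta(G_i)$, let
$$(p,q,\mu)\in B\iff V_i(\mu,q_{-i})\le u_i(p_i,q_{-i}).$$
This set is Borel by (T3). We claim that $\Omega_B=\Phi_G$. Dirac measures on $Z$ give $\Omega_B(A)\subseteq\Phi_G(A)$.

For the converse, let $p\in\Phi_G(A)$ and $\Lambda\in\Delta(Z)$. Choose $i$ with $\Lambda(\Delta(G_i))>0$, and let $\bar\mu$ be the barycenter of $\Lambda$ conditioned on $\Delta(G_i)$. Some $q\in A$ satisfies $V_i(\bar\mu,q_{-i})\le u_i(p_i,q_{-i})$. The left side is the conditional mean of $V_i(\mu,q_{-i})$, so $\Lambda(B_{p,q})>0$. This proves the claim. Since $\varphi$-games are Borel, it follows that $\rho(\varphi)=\beta$.

In the other two choices $Z$ is a single point. Then $B$ is a coanalytic relation on $P$, and $\Omega_B(A)$ is the set of points which have a $B$-successor in $A$.

For the second choice, let $P=\mathcal T\sqcup\{*\}$. The successors of a tree $T$ are its nonempty subtrees $T_n$. The successors of $*$ are all well-founded trees. Every countable stage contains a well-founded tree, and stage $\omega_1$ contains none. So $*$ belongs to stage $\omega_1$ but not to the next one. Hence $\beta>\omega_1$. The bound $\beta\le\kappa$ is (1).

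For the third choice, let $B$ be the identity relation on the set of well-founded trees. The outcome is that set, which is not analytic. It is the preimage of the outcome of the simulating game under a Borel map, so the latter is not analytic either.

(d) Start with a positive formula of length $\kappa$ and apply Lemmas 3, 9, 8 and 7, in this order. The resulting $\varphi$-game has mixed length at least $\kappa$, and equality follows from (1). $\square$

## 5. Concluding remarks

The continuity assumptions considered by Patriche (2013) do not by themselves yield a maximal reduction in countably many rounds. Among them, upper semicontinuity has a special role for mixed dominance. In Borel games it gives the optimal bound $\omega_1$, whereas pseudocontinuity and transfer upper continuity give no improvement over bounded Borel measurability.

The boundary can depend on one value of the utility function. The functions $t+\mathbf 1_{t\ge0}$ and $t+\mathbf 1_{t>0}$ induce the same preferences over pure profiles. Under either, pure dominance in a game with continuous monetary payoffs stops by stage $\omega$. Mixed dominance always stops by stage $\omega_1$ under the first, while under the second it can reproduce the elimination in any Borel game.

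We have not identified the ordinal $\beta$ without additional set-theoretic assumptions. We know that $\omega_1<\beta\le\kappa$, and Theorem 4(d) shows that ZFC, if consistent, cannot prove $\beta<\kappa$. We do not know whether $\beta<\kappa$ is consistent.
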